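# Selecting Welfare-Maximizing Decisions with Small Coalitions: Sharp Thresholds for Endogenous Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who can promise one another payments contingent on the winner are known to have a welfare-maximizing strong equilibrium under the consensus rule. We study other voting rules when at most $k$ of the $n$ agents can deviate together. Utilities are quasi-linear and commonly known, promises are nonnegative, unbounded and revocable before the vote, and non-deviating agents vote truthfully.

For majority rule on two alternatives with odd $n\ge3$, we find an exact threshold for $k$, equal to $(3/2-\sqrt2)n+O(1)$. Below it, either alternative can always be stabilized. Above it, every equilibrium maximizes welfare, but there may be none. At the threshold, when it is an integer, the equilibrium winners are exactly the welfare maximizers. For plurality with a fixed number $m$ of alternatives, the threshold for existence is $(m-1)(1-\sqrt{1-1/m})^2n+O(1)$.

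Finally, for all $m\ge2$, $k\ge1$ and $n\ge150(k+\log_2m)$, we construct a Pareto-efficient ordinal rule, neither anonymous nor monotone, whose equilibrium winners are exactly the welfare maximizers. For $k=1$, voluntary transfers thus implement the utilitarian decision without any coalitions. No money changes hands in our equilibria, so losers are not compensated.

## 1 Introduction

Nine freight operators share a corridor and must choose between two schedules by majority vote. Before voting, each may promise the others money, payable if a particular schedule wins. One might expect offers and counteroffers to chase each other forever. Yet, whatever the operators' values, there is a set of promises that no single operator wants to upset, and every such set elects a schedule of highest total value. With seven operators there may be no stable set of promises. With eleven, either schedule can be made stable, however wasteful it is.

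The hope that voluntary payments repair collective decisions goes back at least to Coase [1960] and Buchanan and Tullock [1962]. Kavner [2026] recently studied it in a model where agents write outcome-contingent contracts and then vote. Under the consensus rule, that model has equilibria that withstand every coalition and maximize welfare. Two questions remain. The first is what transfers achieve under rules such as majority and plurality, for which that work gives only necessary conditions. The second is whether efficiency is due to the transfers or to the solution concept, since the argument for efficiency lets the entire electorate deviate as one coalition.

In this paper, we address both questions by limiting the size of coalitions. A small coalition is still powerful, because it may bribe any number of outsiders and withdraw any promise it has made. Its opponents can defend themselves by pledging to pay a few agents if the current winner loses. This makes their votes expensive, but it also gives the recipients a reason to overturn the decision and the money to do so. The balance between these two effects determines which decisions are stable.

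### 1.1 Our Contributions

We call an alternative *$k$-stable* if it wins in some state from which no coalition of at most $k$ agents can profitably deviate. All results are for the model of Section 2.

**A sharp threshold for majority.** For two alternatives and odd $n\ge3$, one explicit number $\kappa\approx0.0858\,n$ governs both existence and efficiency (Theorem 1). Equilibria exist for all utilities if and only if $k\le\kappa$. They maximize welfare for all utilities if and only if $k\ge\kappa$. Infinitely many electorate sizes admit $k=\kappa$, including $n=9$ with $k=1$. We also treat every supermajority rule short of consensus. Raising the required majority makes the welfare maximizer *harder* to stabilize in the worst case.

**Stability under common rules.** Under plurality, Borda, maximin, ranked pairs and Schulze, every alternative is $k$-stable for all utilities when $k\le n/(4m^2)-1$ (Corollary 1). For plurality with fixed $m$, we determine the largest $k$ that guarantees existence, up to an additive constant (Theorem 2).

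**Exact implementation with or without coalitions.** Whenever $n\ge150(k+\log_2m)$, there is a Pareto-efficient rule whose $k$-stable alternatives are exactly the welfare maximizers (Theorem 3). The rule reads only rankings and prescribes no payments. It depends on $k$ and is neither anonymous nor monotone. Monotonicity cannot be added in general: with two alternatives it forces $n\le4(k+1)^3$ (Proposition 3).

Unlike Kavner [2026], we do not require an equilibrium to be reachable from the truthful state by one individually rational deviation. Under majority rule that requirement is incompatible with efficiency for every $k$ (Proposition 2).

### 1.2 Related Work

Jackson and Wilkie [2005] studied games preceded by voluntary side contracts and showed that equilibria can be inefficient; see also Ellingsen and Paltseva [2016]. The use of promises to third parties as a commitment device comes from their work. Steering an outcome with promises that are never paid also appears in Monderer and Tennenholtz [2004] and Dal Bó [2007]. More recently, Geffner et al. [2025] and Liu et al. [2026] sustain efficient outcomes through staged commitments and through compliance-contingent or mediated transfers, respectively. Those results make an efficient outcome one of the equilibria. Theorem 3 also excludes all inefficient ones.

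Besides Kavner [2026], the closest work is that of Lazrak and Zhang [2025], who study outcome-contingent promises in binary committee votes. They obtain efficient strong equilibria when promises cannot be withdrawn unilaterally. When they can, the authors give a three-voter example without a Nash equilibrium and remark that equilibrium transfers are never executed. Proposition 2 proves this remark in our model. Theorem 1 shows that such nonexistence disappears in large electorates and returns at a precise coalition size.

Our use of equal vote prices resembles the leveling strategies of Groseclose and Snyder [1996], whose vote buyers are outside lobbyists. Dekel et al. [2008] also study outside buyers, and Casella and Macé [2021] survey vote trading.

The solution concept is the strong equilibrium of Aumann [1959] with bounded coalitions, as in Andelman et al. [2009]. The rule in Theorem 3 follows a principle of Maskin [1999]: permit challenges only if they cannot upset the intended equilibria. Mechanisms such as that of Eguia and Xefteris [2021] elicit preference intensities through payments specified by a designer, whereas here the agents choose every payment.

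## 2 Preliminaries

**Model.** There is a set $\mathcal N$ of $n$ agents and a set $\mathcal A$ of $m\ge2$ alternatives. Agent $i$ has base utility $u_i:\mathcal A\to\mathbb R_{\ge0}$, and social welfare is $SW(a)=\sum_iu_i(a)$. A *rule* $f$ maps each profile $P$ of strict rankings to one winner. An alternative is *dominated* at $P$ if some other alternative is above it in every ranking. The rule is *Pareto-efficient* if its winner is never dominated.

Let $\Delta=\max_{i,a,a'}|u_i(a)-u_i(a')|$. For a vector $w$, write $w(S)=\sum_{i\in S}w_i$, $w_i^+=\max\{w_i,0\}$ and $w_i^-=\max\{-w_i,0\}$.

**Contracts.** A contract $c$ specifies amounts $c_{i\to j}(a)\ge0$ that $i$ pays $j\ne i$ if $a$ wins. There are no budget limits. The resulting utilities are
$$U_i(a)=u_i(a)+\sum_{j}c_{j\to i}(a)-\sum_{j}c_{i\to j}(a),$$
so $\sum_iU_i(a)=SW(a)$.

**Strategic Voting.** A *state* is a pair $(P,c)$. A vote is *truthful* if it orders the alternatives by $U_i$, with ties broken in a fixed order.

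**Coalitional Deviation.** We use the deviations of Kavner [2026] and add a bound on their size.

**Definition 1 (Individually Rational Deviation).** A *deviation* by $S\subseteq\mathcal N$ from $(P,c)$ is a state $(P',c')$ in which the agents outside $S$ keep their outgoing promises and vote truthfully under the new utilities $U'$. Members of $S$ choose their promises and votes freely. The deviation is *individually rational (IR)* if $U_i'(f(P'))\ge U_i(f(P))$ for all $i\in S$, with at least one strict inequality.

**Definition 2 ($k$-Strong Nash Equilibrium).** For an integer $k\ge1$, a state is a *$k$-SNE* if no coalition of at most $k$ agents has an IR deviation. An alternative is *$k$-stable* at $u$ if it wins in some $k$-SNE.

An outsider who is offered a bribe does not count toward $k$. Every equilibrium we construct has truthful votes, and none of our necessary conditions assumes truthful votes in the equilibrium state. The results therefore hold under either convention.

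**Example 1.** Nine agents choose between $a$ and $b$ by majority. Agent 1 values $b$ at 11, every other agent values $a$ at 1, and all other utilities are zero. Let agents $4,\dots,9$ each promise 3 if $a$ wins. Of these 18 units, agent 1 receives 14 and agents 2 and 3 receive 2 each. Then
$$\big(U_i(a)-U_i(b)\big)_i=(3,3,3,-2,-2,-2,-2,-2,-2),$$
so $b$ wins and nobody pays.

A recipient would gain 3 from $a$, but must buy two votes at price 2. A payer who withdraws her promise would gain 1 from $a$, but must buy at least one vote at price 2. The state is thus a 1-SNE. It is not a 2-SNE, since two recipients gain 6 and need to pay only slightly more than 4.

## 3 Main Results

Suppose that $s$ agents share one unit of money if a challenger wins, and that the other $n-s$ agents supply this unit equally. If the challenger needs $q$ votes, the missing votes cost $(q-s)/(n-s)$, while $k$ recipients hold $k/s$. This motivates the quantity
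$$\kappa(n,q)=\max_{s\in\{1,\dots,q-1\}}\frac{s(q-s)}{n-s},\qquad 2\le q\le n.$$
Expanding both sides verifies the identity
$$\frac{s(q-s)}{n-s}=\big(\sqrt n-\sqrt{n-q}\big)^2-\frac{\big(n-s-\sqrt{n(n-q)}\big)^2}{n-s}.\tag{1}$$
Some admissible $n-s$ is within 1 of $\sqrt{n(n-q)}$, so
$$0\le\big(\sqrt n-\sqrt{n-q}\big)^2-\kappa(n,q)\le\frac1{n-q+1}.\tag{2}$$
We will also use $(\sqrt n-\sqrt{n-q})^2\ge q^2/(4n)$. Complete proofs of the results below are in the Appendix.

### 3.1 The Price of a Deviation

A coalition pays only for raising its own target in a ballot. Promises attached to other alternatives are never executed, so all other changes are free. The first lemma turns this into a necessary condition for equilibrium.

**Lemma 1 (Buying Votes).** *Let $(P,c)$ be a $k$-SNE with winner $b$, and let $1\le|S|\le k$. Let $V$ be the utilities after members of $S$ reduce some, possibly none, of their promises. Let $P'$ be any profile and let $x=f(P')$. Suppose the numbers $\beta_j\ge0$, $j\notin S$, satisfy $V_j(x)+\beta_j\ge V_j(a)$ whenever $P'_j$ ranks $x$ above $a$. Then*
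$$\sum_{i\in S}\big(V_i(x)-U_i(b)\big)\le\sum_{j\notin S}\beta_j.$$

The second lemma shows that a coalition cannot buy votes more cheaply.

**Lemma 2 (Cost of a Deviation).** *Let $(P,c)$ have winner $b$ and no payments at $b$. Let $V$ be the utilities after $S$ withdraws all its promises. Consider a deviation by $S$ with winner $x$, and let $\beta_j\ge0$ be the total that $S$ pays outsider $j$ at $x$. The total utility of $S$ changes by*
$$\sum_{i\in S}\big(V_i(x)-u_i(b)\big)-\sum_{j\notin S}\beta_j,$$
*and $\beta_j\ge V_j(a)-V_j(x)$ whenever $j$ ranks $x$ above $a$. No deviation with $x=b$ is IR.*

**Definition 3 (Pledge Scheme).** Partition $\mathcal N$ into nonempty sets $G$ of *givers* and $T$ of *takers*. Fix weights $\omega_x(j)>0$ for $j\in G$ and a large number $M$. The *pledge scheme* for $b$ has no payments at $b$. At each $x\ne b$, givers pay takers so that
$$U_j(x)-u_j(b)=-M\omega_x(j)\quad(j\in G),$$
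$$U_i(x)-u_i(b)=\eta_x:=\frac{M\omega_x(G)+SW(x)-SW(b)}{|T|}\quad(i\in T).$$

The required net transfers sum to zero. For large $M$ they are negative for givers and positive for takers, so payments from givers to takers alone realize them.

Suppose $S$ contains $k_T$ takers and $k_G$ givers. Takers have nothing to withdraw and givers receive nothing. Hence, in the notation of Lemma 2,
$$\sum_{i\in S}\big(V_i(x)-u_i(b)\big)\le k_T\eta_x+k_G\Delta,\qquad V_j=U_j\ \text{ for } j\in G\setminus S.\tag{3}$$

### 3.2 Stability for General Rules

**Definition 4 (Quota).** A rule has *quota* $q$ if, at every profile and for every losing alternative $y$, at least $q$ agents rank the winner above $y$.

Splitting the agents as evenly as possible between a ranking and its reverse shows that $q\le(n+1)/2$.

**Proposition 1.** *Let $f$ have quota $q\ge2$, and fix any $u$. If $k<\kappa(n,q)$, every alternative is $k$-stable. If $k=\kappa(n,q)$, every welfare maximizer is $k$-stable.*

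*Proof sketch.* Use a pledge scheme with unit weights and the maximizing number $s$ of takers. The gain from electing $x$ is at most a positive multiple of $(k-\kappa)M$ plus a positive multiple of $SW(x)-SW(b)$. Below the threshold the first term dominates, and at the threshold only the second remains. ∎

**Corollary 1.** *Under plurality, Borda, maximin, ranked pairs and Schulze, with any tie-breaking, every alternative is $k$-stable at every $u$ whenever $k\le n/(4m^2)-1$.*

### 3.3 A Sharp Threshold for Majority

Let $\mathcal A=\{a,b\}$. For $2\le q\le(n+1)/2$, let $f_q$ select $a$ if at least $q$ agents rank it first, and $b$ otherwise. Thus $a$ is the status quo of a supermajority rule, and $f_q$ has quota $q$. The case $n=2q-1$ is simple majority, under which $a$ and $b$ are symmetric. The excluded case $q=1$ is consensus with default $a$.

**Proposition 2.** *Under $f_q$, no 1-SNE has a payment at its winner. If no agent has $u_i(a)=u_i(b)$, then every 1-SNE reached by one IR deviation from the truthful state without contracts has the same winner as that state.*

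Transfers can therefore act only through promises that are never paid. We next show that no arrangement of such promises has a better guarantee than the pledge scheme, and that efficiency begins exactly where this guarantee ends.

**Theorem 1 (Coalition Threshold).** *Consider $f_q$, write $\kappa=\kappa(n,q)$, and fix any $u$.*

1. *If $k<\kappa$, both alternatives are $k$-stable.*
2. *If $k=\kappa$, then $b$ is $k$-stable if and only if $SW(b)\ge SW(a)$.*
3. *If $k>\kappa$ and $b$ is $k$-stable, then*
$$SW(b)-SW(a)\ \ge\ \min\Big\{1-\frac\kappa k,\ \frac12\Big\}\cdot\max_{|S|\le k}\sum_{i\in S}\big(u_i(a)-u_i(b)\big)\ \ge\ 0.$$

*In particular, for $k>\kappa$ there is a nonempty open set of utilities at which $b$ is the unique welfare maximizer and is not $k$-stable. Under simple majority, no $k$-SNE exists at these utilities.*

*Proof sketch.* Under any contract, the $k$ agents who gain most from $a$ can try to buy the cheapest missing votes. Averaging bounds the total gain of those who prefer $a$ by $\max\{\kappa/k,1/2\}$ times the total loss of the others. The two totals differ by the welfare gap, which gives efficiency for $k\ge\kappa$. For $k>\kappa$, it also bounds the total price of all votes in terms of that gap. If the gap is small, the opponents of $b$ can withdraw their promises and buy the election. ∎

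**Corollary 2.** *Under $f_q$, every $u$ admits a welfare-maximizing $k$-SNE if and only if $k\le\kappa(n,q)$. Under simple majority, $\kappa=(3/2-\sqrt2)n+O(1)$, and there are infinitely many pairs $(n,k)$ for which the $k$-stable alternatives are exactly the welfare maximizers at every $u$. They include $(9,1)$, $(289,25)$ and $(9801,841)$.*

The threshold is about 8.6% of a large electorate under simple majority and about 3.4% under a two-thirds rule. If $b$ needs all votes but one, it is $1/(n-1)$, so even single agents can prevent an efficient equilibrium. The stability of consensus thus fails as soon as the veto is removed.

### 3.4 The Existence Threshold for Plurality

Additional alternatives help the attacker, who can scatter opposing votes for free. They also help the defenders, because the recipients attached to one challenger are expensive to buy for another. The second effect is worth exactly a factor of $m-1$.

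**Theorem 2.** *Consider plurality with any tie-breaking and $n>m^2$. Let $q_-=\lceil n/m\rceil$ and $q_+=\lceil(n-1)/m\rceil+1$.*

1. *If $k<(m-1)\kappa(n,q_-)$, every alternative is $k$-stable at every $u$.*
2. *If $k>(m-1)\kappa(n,q_+)$, there is a nonempty open set of utilities with no $k$-SNE.*

*The two bounds coincide when $n\equiv1\pmod m$. For fixed $m$, both equal $(m-1)\big(1-\sqrt{1-1/m}\big)^2n+O(1)$.*

*Proof sketch.* For the first part, give each challenger its own recipients, and choose payments so that all other votes have the same price. For the second, attack with the challenger whose supporters have most to gain. As in Theorem 1, near-ties in welfare then force all votes to be cheap, so any sizable promise would be withdrawn. ∎

The coefficient is about 6.7% for $m=3$ and is asymptotic to $1/(4m)$ as $m$ grows.

### 3.5 Exact Implementation for Any Number of Alternatives

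Corollary 2 achieves existence and efficiency together only for two alternatives and special electorate sizes. A suitable rule achieves both for any number of alternatives and every sufficiently large electorate.

**Theorem 3 (Exact Implementation).** *Let $m\ge2$, $k\ge1$ and $n\ge150(k+\log_2m)$. There is a Pareto-efficient rule, depending only on $n$, $m$ and $k$, such that at every $u$ an alternative is $k$-stable if and only if it maximizes welfare.*

We first describe the rule. Fix a set $T$ of $t=\lfloor n/4\rfloor$ takers and call one of them the *chair*. Let $G=\mathcal N\setminus T$ and $h=5t-n$. Then
$$h\ge(n-15)/4\ge\max\{32k,\ 6\log_2m\},\qquad |G|\ge2h,\qquad |G|+h=4t.$$

Assign to the alternatives words of $\{0,1\}^h$ at pairwise Hamming distance at least $8k$. The greedy construction of Gilbert [1952] provides them: a ball of radius $h/4\ge8k$ has at most $2^{0.82h}$ points, and $2^{0.18h}\ge m$. Fix $h$ disjoint pairs of givers, and let $H_x$ contain one member of each pair, chosen according to the word of $x$. Set $\omega_x(j)=2$ on $H_x$ and $\omega_x(j)=1$ on $G\setminus H_x$. Thus
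$$\omega_x(G)=4t,\qquad |H_x\setminus H_y|\ge8k\quad(x\ne y).\tag{4}$$

**Definition 5 (Challenge Rule).** An alternative $x$ is *eligible* if it is undominated and at least one of the following holds.

- **(A)** For every $y\ne x$, the givers who rank $x$ above $y$ have $\omega_x$-weight at least $4k$.
- **(B)** For some $y\ne x$, fewer than $4k$ givers rank $y$ above $x$.

The rule selects the alternative that the chair ranks last, if it is eligible. Otherwise it selects the first eligible alternative in a fixed order.

A deviator can move any target to the bottom of the chair's ballot for free. The chair therefore serves only to let deviators choose among eligible alternatives.

*Proof sketch.* Condition (A) is calibrated so that, in a pledge scheme, $k$ takers break even when a challenger ties the winner in welfare. The difficulty is that an inefficient state may use a third alternative $y$ to make (A) expensive for a better alternative $x$.

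Condition (B) removes this obstruction. If nearly all givers rank $y$ above $x$, then $y$ can itself be elected for free. In equilibrium no giver can then prefer $y$ to the winner, so raising $x$ above the winner also raises it above $y$. Finally, the code makes the givers disagree about every pair of challengers in the pledge scheme, which keeps (B) too expensive there. ∎

**Proposition 3.** *Let $m=2$, and let $f$ be monotone, meaning that the winner still wins after gaining votes. If every $k$-stable alternative maximizes welfare at every $u$, then $n\le4(k+1)^3$.*

## 4 Discussion

We have shown that voluntary transfers can select welfare-maximizing decisions without an agreement of the whole electorate. Under binary majority rule, coalitions of about 8.6% suffice to exclude inefficient equilibria. Under a suitably designed rule, individual deviations suffice and an equilibrium always exists. Several limitations remain.

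First, our equilibria do not compensate losers, and Proposition 2 shows that revocable promises cannot do so under majority rule. Irrevocable payments made in advance could, since they do not affect incentives. How agents would agree on them is outside the model.

Second, the constructions use common knowledge of utilities and promises that may be large, although they are never paid. Budget limits would restrict both the pledges and the attacks on them. We also do not show that any decentralized process converges to an equilibrium.

Finally, the exact thresholds for Borda and Condorcet rules remain open, as does the efficiency threshold for plurality with $m\ge3$. We do not know whether Theorem 3 can hold for an anonymous or monotone rule when $m\ge3$.

## Appendix A: Complete Proofs

### A.1 Full Proof of Lemmas

**Proof of Lemma 1.** Suppose the inequality fails, and fix $\epsilon>0$. For each outsider $j$, let $v_j=V_j(x)+\beta_j$. Choose new utilities that decrease strictly along $P'_j$ as follows:

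- $x$ gets $v_j+\epsilon$;
- alternatives below $x$ get values in $(v_j,v_j+\epsilon)$;
- alternatives above $x$ get values exceeding both $v_j+\epsilon$ and $\max_aV_j(a)$.

Each new value is at least the corresponding $V_j(a)$, so a member of $S$ can promise the differences. The truthful vote of $j$ is then $P'_j$. Members of $S$ also vote according to $P'$, so $x$ wins.

The total utility of $S$ is at least $\sum_{i\in S}V_i(x)-\sum_{j\notin S}\beta_j-n\epsilon$, which exceeds $\sum_{i\in S}U_i(b)$ for small $\epsilon$. Further payments within $S$ at $x$ make every member strictly better off and affect no outsider. This contradicts equilibrium. ∎

**Proof of Lemma 2.** The new utilities arise from $V$ by adding the new promises of $S$. Payments within $S$ cancel in its total, which gives the formula. An outsider has $U'_j(x)=V_j(x)+\beta_j$ and $U'_j(a)\ge V_j(a)$, so truthful voting gives the bound on $\beta_j$. Finally, $V_i(b)=u_i(b)$ for all $i$. The total change is therefore nonpositive when $x=b$, whereas an IR deviation has a positive total change. ∎

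### A.2 Full Proof of Propositions

**Proof of Proposition 1.** Let $s$ attain $\kappa=\kappa(n,q)$, so that $s\le q-1<n/2$. Use the pledge scheme for $b$ with $s$ takers, unit weights and truthful votes. Since $(n-s)/s>1$, we have $\eta_x\ge M+\Delta$ for large $M$. All givers rank $b$ first. Fewer than $q$ agents rank anything above $b$, so $b$ wins.

Suppose a coalition with $k_T$ takers and $k_G$ givers, where $k_T+k_G\le k$, elects $x\ne b$. At least $q$ agents then rank $x$ above $b$. At least $q-s-k_G$ of them are outside givers, and by Lemma 2 each costs at least $M$. By (3), the total gain is at most
$$k_T\eta_x+k_G\Delta-(q-s-k_G)M\ \le\ k\eta_x-(q-s)M.$$
The right side equals
$$\frac{n-s}{s}(k-\kappa)M+\frac ks\big(SW(x)-SW(b)\big).$$
This is negative for large $M$ if $k<\kappa$. It is nonpositive if $k=\kappa$ and $b$ maximizes welfare. Lemma 2 excludes deviations that keep $b$. ∎

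**Proof of Corollary 1.** We check that each rule has quota $q=\lceil n/m\rceil$. Let $x$ be the winner, let $y\ne x$, and let $r$ agents rank $x$ above $y$.

- *Plurality.* The winner has at least $n/m$ first places, so $r\ge n/m$.
- *Borda.* The score of $x$ minus that of $y$ is nonnegative and at most $r(m-1)-(n-r)$, so $r\ge n/m$.
- *Maximin.* A plurality winner has maximin score at least $n/m$, and hence so does $x$.
- *Ranked pairs and Schulze.* Suppose $r<n/m$. Under either rule there is a path of pairwise victories from $x$ to $y$, each at least as strong as the victory of $y$ over $x$. This gives a cycle of at most $m$ victories, each opposed by fewer than $n/m$ agents. Some agent agrees with all of them, which is impossible.

The hypothesis implies $q\ge2$, and (2) gives $\kappa(n,q)>n/(4m^2)-1\ge k$. Proposition 1 applies. ∎

**Proof of Proposition 2.** Let the winner $z$ need $r$ votes, so that $2\le r\le n-1$. Let $y$ be the other alternative, and suppose $c_{i\to j}(z)>0$.

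If nobody strictly prefers $y$ under $U$, then $i$ can withdraw this promise. All agents other than $j$ can still be made to vote for $z$ with $\beta=0$, contradicting Lemma 1.

If somebody strictly prefers $y$, then at most $n-r$ agents weakly prefer $y$. Otherwise that agent could elect $y$ with $\beta=0$. Hence at least $r$ agents strictly prefer $z$, and they still do after $i$ slightly reduces the promise. This again contradicts Lemma 1.

For the second statement, suppose the truthful winner without contracts is $y$. An agent with $u_i(y)>u_i(z)$ receives nothing at $z$, so she is not in the deviating coalition. She therefore promises nothing, can receive money only at $y$, and still votes for $y$. Thus $y$ loses no votes and must still win, a contradiction. ∎

**Proof of Proposition 3.** Suppose $y$ wins when exactly the agents in $W$ vote for it. Choose utilities under which members of $W$ prefer $y$ by $k$, and everyone else prefers the other alternative by 1. Consider the truthful state without contracts.

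By monotonicity, a coalition that changes the winner must contain a member of $W$ or pay one at least $k$. In either case its total gain is nonpositive. By Lemma 2, $y$ is $k$-stable, and so it maximizes welfare. This gives $k|W|\ge n-|W|$.

Hence $f$ has quota $q=\lceil n/(k+1)\rceil$. If $q=1$, then $n\le k+1$. Otherwise Proposition 1 forces $k\ge\kappa(n,q)$, and (2) gives $k\ge n/(4(k+1)^2)-1$. ∎

### A.3 Full Proof of Theorems

**Proof of Theorem 1.** Proposition 1 gives part 1 and sufficiency in part 2. Now let $(P,c)$ be a $k$-SNE with winner $b$. Put
$$w_i=U_i(a)-U_i(b),\qquad \Pi=\sum_iw_i^+,\qquad \Lambda=\sum_iw_i^-,\qquad \rho=\max\{\kappa/k,1/2\}.$$
Then $\Lambda-\Pi=SW(b)-SW(a)$. Since $2q\le n+1$, we also have
$$q-s\le(n-s)/2\quad\text{for all }s\ge1.\tag{5}$$

**Step 1: $\Pi\le\rho\Lambda$.** We may assume $\Pi>0$. Let $F=\{i:w_i>0\}$ and $s=|F|$. If $s\ge q$, one member of $F$ could elect $a$ with $\beta=0$, contradicting Lemma 1. So $s<q$.

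Let $S$ consist of the $\min\{k,s\}$ members of $F$ with the largest $w_i$. Let $B$ consist of the $q-s$ agents outside $F$ with the smallest $w_j^-$. Apply Lemma 1 to the profile in which exactly $F\cup B$ votes for $a$, with $\beta_j=w_j^-$ on $B$ and zero elsewhere. We obtain
$$\min\{1,k/s\}\,\Pi\le w(S)\le w^-(B)\le\frac{q-s}{n-s}\,\Lambda.$$
If $s\ge k$, this gives $\Pi\le(\kappa/k)\Lambda$. If $s<k$, it gives $\Pi\le\Lambda/2$ by (5). Therefore
$$SW(b)-SW(a)\ge(1-\rho)\Lambda.\tag{6}$$
For $k=\kappa$, this completes part 2.

**Step 2: $\sum_{i\in S}(u_i(a)-u_i(b))\le\Lambda$ whenever $|S|\le k$.** We may assume $S\ne\emptyset$. By Proposition 2, all promises are at $a$. Let $S$ withdraw all its promises, with resulting utilities $V$. Let $C_j$ be the amount that outsider $j$ loses at $a$, and let $C=\sum_{j\notin S}C_j$. Then
$$Y:=\sum_{i\in S}\big(V_i(a)-U_i(b)\big)=w(S)+C,\qquad Y\ge\sum_{i\in S}\big(u_i(a)-u_i(b)\big).$$

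Outsider $j$ can be bought for $w_j^-+C_j$. These prices sum to
$$\sum_{j\notin S}w_j^-+Y-w(S)\le\Lambda+Y.$$
By (5), the coalition needs at most half of the outsiders. Buying the cheapest ones, Lemma 1 gives $Y\le(\Lambda+Y)/2$. Hence $Y\le\Lambda$.

Step 2 and (6) prove part 3. Its inequality fails on the nonempty open set where
$$0<SW(b)-SW(a)<(1-\rho)\big(u_1(a)-u_1(b)\big).$$
Under simple majority, part 3 with the alternatives exchanged shows that $a$ is not $k$-stable there either. ∎

**Proof of Corollary 2.** The first statement combines Proposition 1 and Theorem 1, and the estimate of $\kappa$ follows from (2).

The Pell equation $\xi^2-2\zeta^2=1$ has infinitely many positive integer solutions, beginning with $(3,2)$, $(17,12)$ and $(99,70)$. For $n=\xi^2$ and $q=(n+1)/2$, we have $n-q=\zeta^2$. Thus $\sqrt{n(n-q)}=\xi\zeta$ is an integer strictly between $n-q$ and $n$. By (1), $\kappa=(\xi-\zeta)^2$ is an integer. Part 2 of Theorem 1 then applies to both alternatives with $k=\kappa$. ∎

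**Proof of Theorem 2.** The closing statements follow from the definitions of $q_\pm$ and from (2).

**Part 1.** Let $q=q_-$, and let $s$ attain $\kappa=\kappa(n,q)$. Put
$$p=\frac{(m-1)s}{n-s},\qquad \ell=n-(m-1)s.$$
Since $s\le q-1$ and $n\ge m(q-1)+1$, we have $0<p<1$ and $\ell\ge q$. Moreover, $k<(m-1)\kappa=p(q-s)<\ell$.

Fix $b$. Choose disjoint sets $F_x$ of $s$ *fans* for each $x\ne b$, and call the other $\ell$ agents givers. There are no payments at $b$. At $x\ne b$, each giver pays $M/\ell$ to every member of $F_x$ and $(1-p)M/\ell$ to every other fan. Each giver thus pays $pM$ in total, because
$$s+(m-2)s(1-p)=p\ell.$$
For large $M$, truthful givers rank $b$ first and truthful members of $F_x$ rank $x$ first. Since $\ell>s$, the winner is $b$.

Suppose a coalition of size at most $k$ elects $x\ne b$. Let it contain $k_1$ members of $F_x$, $k_2$ other fans and $k_3$ givers. Withdrawing its promises multiplies every fan's receipts by $\lambda=1-k_3/\ell\ge1/\ell$. The first sum in Lemma 2 is therefore at most
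$$\lambda M\big(k_1+(1-p)k_2\big)+n\Delta.$$

The winner has at least $q$ first places. So at least $q-s-k_2-k_3$ outsiders not in $F_x$ rank $x$ first. Each costs at least $\lambda pM-\Delta$: compare $x$ with $b$ for a giver, and with $y$ for a member of $F_y$. The total gain is at most
$$\lambda M\big(k_1+k_2+pk_3-p(q-s)\big)+2n\Delta\ \le\ \lambda M\big(k-(m-1)\kappa\big)+2n\Delta.$$
Since $\lambda\ge1/\ell$, this is negative for all such coalitions once $M$ is large. Lemma 2 excludes deviations that keep $b$.

**Part 2.** Let $q=q_+$, so that $n-q\le(m-1)(q-1)$. If at least $q$ agents rank $x$ first, the others can be given ballots with $x$ last and with at most $q-1$ first places for each other alternative. Then $x$ wins, and those other ballots cost nothing in Lemma 1.

From $q-1\le(n+m-2)/m$ and $n>m^2$, we get $(m-1)(q-1)<n-1$. Hence
$$\rho:=\max\Big\{\frac{(m-1)\kappa(n,q)}k,\ \frac{(m-1)(q-1)}{n-1}\Big\}<1.$$

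Let $(P,c)$ be a $k$-SNE with winner $b$. Define
$$D=\max_{a,a'}|SW(a)-SW(a')|,\qquad r_j(a)=\max_{a'}U_j(a')-U_j(a),\qquad R=\sum_jr_j(b).$$
Buying $j$'s first place for $a$ costs $r_j(a)$. For every $a$, we have $\sum_jr_j(a)\le E:=R+D$.

We claim that $R\le\rho E$. Assume $R>0$, and assign each agent with $r_j(b)>0$ to one of her best alternatives. For some $x\ne b$, the group $F$ assigned to $x$ satisfies
$$\sum_{j\in F}\big(U_j(x)-U_j(b)\big)\ge\frac R{m-1}.$$
Its members vote for $x$ at no cost, so $s=|F|<q$ by Lemma 1. Let the $\min\{k,s\}$ members who gain most buy the $q-s$ cheapest other votes. Lemma 1 gives
$$\min\{1,k/s\}\,\frac R{m-1}\le\frac{q-s}{n-s}\,E.$$
Since $(q-s)/(n-s)\le(q-1)/(n-1)$, the claim follows. Consequently $E\le D/(1-\rho)$.

Next, let $i$ withdraw a single promise $c_{i\to j}(a)$. Consider a profile in which $j$ ranks $a$ last and everyone else ranks it first. Lemma 1 gives
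$$c_{i\to j}(a)\le U_i(b)-U_i(a)+\sum_{l\ne i,j}r_l(a)\le E.$$
Thus $|U_i(a)-u_i(a)|\le(n-1)E$ for all $i$ and $a$. Also $|U_i(a)-U_i(a')|\le E$, since every $r_i(a)\le E$. It follows that
$$\Delta\le2nE\le\frac{2nD}{1-\rho}.$$
The utilities that violate this inequality form an open set. It is nonempty, since it contains every profile with $D=0<\Delta$. ∎

**Proof of Theorem 3.** We use the challenge rule.

**Step 1: The rule is well defined.** An alternative that satisfies (A) is undominated, and hence eligible. If some $x$ fails (A), there is a $y\ne x$ such that fewer than $4k$ givers rank $x$ above $y$. Let $z$ be an undominated alternative that equals or dominates $y$. All but fewer than $4k$ givers rank $z$ above $x$. So $z\ne x$, and $z$ is eligible by (B). Thus some alternative is always eligible, and the rule is Pareto-efficient by definition.

**Step 2: Every welfare maximizer $b$ is $k$-stable.** Use the pledge scheme for $b$ with the sets $G,T$ and weights $\omega_x$ of the rule, a large $M\ge\Delta$, and truthful votes. By (4), $\eta_x\le4M$ for all $x\ne b$.

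Consider a deviation by a coalition $S$, possibly empty, with $k_T$ takers and $k_G$ givers, where $k_T+k_G\le k$. Suppose $x\ne b$ is eligible afterwards, and let $\beta_j$ be the amount that $S$ promises outsider $j$ at $x$. As in Lemma 2 and (3), an outside giver who ranks $x$ above $y$ has $\beta_j\ge U_j(y)-U_j(x)$. We claim that
$$\sum_{j\notin S}\beta_j\ge M(4k-2k_G).\tag{7}$$

If (A) holds, the outside givers who rank $x$ above $b$ have weight at least $4k-2k_G$. Each costs at least $M\omega_x(j)$, which gives (7).

If (B) holds for $y$, then at least $8k$ givers have $U_j(y)-U_j(x)\ge M$. Indeed, all givers do if $y=b$, and the members of $H_x\setminus H_y$ do otherwise. At least $4k$ of these givers now rank $x$ above $y$, and at least $4k-k_G$ of those are outsiders. This also gives (7).

For $S=\emptyset$, (7) is impossible. So only $b$ is eligible in the original state, and $b$ wins. For any $S$ that elects $x\ne b$, Lemma 2, (3) and (7) bound the total gain by
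$$4Mk_T+\Delta k_G-M(4k-2k_G)\le4M(k_T+k_G-k)\le0.$$
Lemma 2 excludes deviations that keep $b$. The state is a $k$-SNE.

In the remaining steps, $(P,c)$ is an arbitrary $k$-SNE and $b$ is its winner.

**Step 3: Third alternatives.** We claim that if some giver $i$ has $U_i(y)>U_i(b)$, then for every $x\ne y$ at least $4k$ givers have $U_j(x)\ge U_j(y)$.

Suppose this fails for some $x$. Consider a profile in which $i$ ranks $y$ first, the other givers vote truthfully, and all takers rank $y$ last. Then $y$ is undominated, satisfies (B), and is ranked last by the chair. It therefore wins. Lemma 1 with $S=\{i\}$ and $\beta=0$ gives $U_i(y)\le U_i(b)$, a contradiction.

**Step 4: Only the comparison with $b$ has a price.** Fix $x\ne b$ and put $w_j=U_j(x)-U_j(b)$. We claim that
$$w(S)\le w^-(W)\quad\text{whenever }1\le|S|\le k,\ W\subseteq G,\ \omega_x(W)\ge4k.\tag{8}$$

Set $\beta_j=w_j^-$ on $W$ and $\beta_j=0$ elsewhere. Let all takers rank $x$ last. Let each giver $j$ rank $x$ above exactly those $y\ne x$ with $U_j(y)\le U_j(x)+\beta_j$.

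Consider any $y\ne x$. If no giver strictly prefers $y$ to $b$, which includes the case $y=b$, then every $j\in W$ has
$$U_j(y)\le U_j(b)\le U_j(x)+\beta_j$$
and ranks $x$ above $y$. Otherwise, Step 3 provides $4k$ givers who rank $x$ above $y$. Hence (A) holds and $x$ wins. Lemma 1 gives (8).

**Step 5: $SW(x)\le SW(b)$.** We must show that $\sum_jw_j\le0$, and may assume that some $w_j$ is positive. Let $S$ consist of the $k$ agents with the largest positive entries, or of all agents with positive entries if there are fewer than $k$. Put
$$\gamma=w(S)/k>0,\qquad Z=\{j\in G:w_j>0\},\qquad z=|Z|.$$
Since $w^-(Z)=0$, (8) implies $z<4k$. All positive entries lie in $T\cup Z$, which has $t+z\ge k$ members. Therefore
$$\sum_jw_j^+\le(t+z)\gamma.\tag{9}$$

Let $\ell=|G|-h$ be the number of givers with $\omega_x(j)=1$. Then $\ell\ge h\ge32k$ and $\ell+2h=4t$. We bound the two weight classes separately.

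The set $H_x\setminus Z$ has at least $h-z\ge2k$ members, and any $2k$ of them have weight $4k$. By (8), the average of $w_j^-$ over this set is at least $\gamma/2$. So
$$w^-(H_x\setminus Z)\ge\frac\gamma4(2h-2z).$$

The set $L=G\setminus(H_x\cup Z)$ has at least $\ell-z\ge28k$ members. Any $4k-z$ of them, together with $Z$, have weight at least $4k$. By (8), the average of $w_j^-$ over $L$ is at least
$$\frac{k\gamma}{4k-z}\ge\frac\gamma4\Big(1+\frac z{4k}\Big).$$
Using $\ell-z\ge28k$ again,
$$w^-(L)\ge\frac\gamma4(\ell-z)\Big(1+\frac z{4k}\Big)\ge\frac\gamma4(\ell+6z).$$

Adding the two bounds gives
$$\sum_jw_j^-\ge\frac\gamma4(\ell+2h+4z)=(t+z)\gamma.$$
Together with (9), this shows that $SW(x)-SW(b)=\sum_jw_j\le0$. Since $x$ was arbitrary, $b$ maximizes welfare. ∎
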